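# One Square Suffices: A Simpler Convergence Proof for Back Razor

Claude

*Autonomous unpublished manuscript*

## Abstract

Back Razor (Jiang et al., NeurIPS 2022) saves training memory by pruning the activations kept for the backward pass. Its main theorem says that SGD with the resulting biased gradient reaches a neighborhood of stationarity. The original proof needs two spectral estimates, one for the gradient error and one for the length of the pruned gradient. In this work, we show that the second is unnecessary. The key idea is to complete a single square around the *stochastic* gradient, which absorbs every term involving that length. This gives a deterministic inequality along each training run, and its expectation proves the theorem. The proof is self-contained, and it yields a bound at least as strong as the original under a weaker condition on the learning rate.

## 1 Introduction

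Stored activations account for much of the memory used in fine-tuning. Back Razor [1] runs the forward pass exactly, but retains only the largest entries of each activation for back-propagation. The resulting gradient is biased, so the textbook analysis of SGD does not apply. Jiang et al. nevertheless prove a convergence bound when $(p+\alpha\beta)K_a<1$. Here $p$ is the pruning ratio, $\alpha$ the learning rate, $\beta$ the smoothness constant, and $K_a$ the squared condition number of the map from activations to gradients.

The two summands of $(p+\alpha\beta)K_a$ come from two separate estimates. One controls how far the pruned gradient is from the unpruned one, and the other controls how long it is. General frameworks for biased SGD [2, 3] likewise ask for two bounds.

In this work, we prove the theorem from the first estimate alone. Our contributions are:

- We give a proof of Theorem 1 of [1] that consists of one error estimate, one square and one telescoping sum. It assumes no lemma from [1] and no external convergence result.
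- The same argument relaxes the hypothesis to $pK_a<1$ and $\alpha\beta<1$, so the admissible learning rates no longer depend on the pruning.

## 2 Related Works

### 2.1 Training with Compressed Activations

The closest work is [1], whose Appendix A.2 contains the only earlier proof of this theorem that we know. Our Lemma 1 is the first of its two estimates, and we prove it again below. It rests on the standard top-$k$ inequality [4]. ActNN [5] and PRAC [6] instead use unbiased compression and appeal to the usual SGD theorem. That route does not cover magnitude pruning.

### 2.2 Biased and Proximal SGD

Ajalloeian and Stich [2] assume one bound on the bias of a gradient estimator and another on its noise. Demidovich et al. [3] assume bounds on its correlation with the true gradient and on its second moment. Without sampling noise, a relative error bound alone is known to suffice for learning rates up to $1/\beta$ [2, 7]. Hu, Seiler and Lessard [8] measure the error relative to the stochastic gradient, as we do, and analyze it through matrix inequalities under a condition of strong convexity type.

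Our square combines two known devices. The first is to polarize the inner product in the descent inequality and keep the leftover negative quadratic term, as in [9, Lemma 2]. The second is to absorb sampling noise into such a term, as in the analyses of proximal SGD in [10, proof of Theorem 2(b)] and [11, proof of Theorem 2]. What we add is the observation that, once the polarization is centered at the stochastic gradient, these devices give the Back Razor theorem from a single estimate and with no loss in the constants.

## 3 Method

### 3.1 Back-propagation with pruned activations

Let $\mathcal L$ be the training objective and $\theta_t$ the weights at step $t$. We write $g_t=\nabla\mathcal L(\theta_t)$ for the full gradient, $s_t$ for the exact stochastic gradient, and $h_t$ for the gradient computed from pruned activations. The last two are denoted $\tilde g_t$ and $\tilde g'_t$ in [1]. From a fixed $\theta_0$, the update is
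$$\theta_{t+1}=\theta_t-\alpha h_t,\qquad \alpha>0.$$
Pruning acts on blocks, for example one layer's activation for one sample. In a block of $N$ entries, the $k\le pN$ entries of smallest magnitude are set to zero.

Consider a linear network with layers $z^{(i+1)}=W_iz^{(i)}$. Let $L$ be the sample loss and $d^{(i)}=\partial L/\partial z^{(i)}$. The backward pass computes
$$d^{(i)}=W_i^\top d^{(i+1)},\qquad \frac{\partial L}{\partial W_i}=d^{(i+1)}z^{(i)\top}.\tag{1}$$
The recursion for $d^{(i)}$ starts from the exact network output and reads no stored activation, so pruning leaves every $d^{(i)}$ unchanged. With these vectors fixed, the weight gradient is linear in the stored activations. Stack the activations at step $t$ into $z_t$, and their pruned versions into $z'_t$. Then one *transformation matrix* $A_t$ gives both gradients:
$$s_t=A_tz_t,\qquad h_t=A_tz'_t.\tag{2}$$

The constant $K_a\ge1$ bounds the squared condition number of $A_t$ throughout training. That is, the least eigenvalue $\lambda_t$ of $A_t^\top A_t$ is positive and
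$$\lambda_t\|v\|^2\le\|A_tv\|^2\le K_a\lambda_t\|v\|^2\qquad\text{for all }v.\tag{3}$$

### 3.2 One square replaces the second estimate

Drop the index $t$. By smoothness, one step lowers the objective by at least $\frac\alpha2\big(2\langle g,h\rangle-\alpha\beta\|h\|^2\big)$. The proof in [1] estimates these two terms separately, whereas we keep them together. With $c=1-\alpha\beta$, any three vectors $g,s,h$ satisfy
$$\|s-g-ch\|^2=\|s-g\|^2+c\big(2\langle g,h\rangle-\alpha\beta\|h\|^2\big)-c\big(\|s\|^2-\|s-h\|^2\big).\tag{4}$$
Indeed, both sides expand to $\|s-g\|^2-2c\langle s-g,h\rangle+c^2\|h\|^2$.

The left side of Eqn. 4 is nonnegative. On the right, the first term is the sampling noise, the second is controlled by the decrease of the objective, and the third is controlled by the pruning error. No separate bound on $\|h\|$ is needed.

### 3.3 Theoretical Results

We use the three assumptions of [1].

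**Assumption 1.** *There are constants $\beta_j\ge0$ such that, for all $x,y$,*
$$\big|\mathcal L(y)-\mathcal L(x)-\langle\nabla\mathcal L(x),y-x\rangle\big|\le\tfrac12\sum_j\beta_j(y-x)_j^2 .$$

**Assumption 2.** *Conditionally on the history before the sample of step $t$ is drawn, $s_t$ has mean $g_t$, and its $j$th coordinate has variance at most $\sigma_j^2$.*

**Assumption 3.** *$\mathcal L\ge L^*$ everywhere.*

Put $\beta=\max_j\beta_j$, $\sigma^2=\sum_j\sigma_j^2$ and $\Delta=\mathcal L(\theta_0)-L^*$. The following lemma is the only fact about pruning that the convergence proof uses.

**Lemma 1.** *At every step, $\|s_t-h_t\|^2\le pK_a\|s_t\|^2$.*

**Theorem 1** (Convergence). *Let Assumptions 1–3 hold, with $\alpha\beta<1$ and $pK_a<1$. Put $\gamma=(1-\alpha\beta)(1-pK_a)$. For every $T\ge1$,*
$$\mathbb E\Big[\frac1T\sum_{t=0}^{T}\|g_t\|^2\Big]\le\frac{2\Delta}{(1-pK_a)\alpha T}+\frac{1-\gamma}{\gamma}\,\sigma^2.\tag{5}$$
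*In particular, whenever $(p+\alpha\beta)K_a<1$,*
$$\mathbb E\Big[\frac1T\sum_{t=1}^{T}\|g_t\|^2\Big]\le\frac{2\Delta}{[1-(p+\alpha\beta)K_a]\,\alpha T}+\frac{(p+\alpha\beta)K_a}{1-(p+\alpha\beta)K_a}\,\sigma^2.\tag{6}$$

Eqn. 6 is Theorem 1 of [1]. The sum in Eqn. 5 includes both endpoints, so it covers the range $1,\dots,T$ stated in [1] as well as the range $0,\dots,T-1$ that direct telescoping produces. The proofs are in Appendix A.2.

**Remark.** For fully connected layers with one sample per step, $K_a$ can be replaced by $1$. Since $\|dv^\top\|_F=\|d\|\|v\|$, an identity familiar from per-example gradient norms [12], each layer satisfies
$$\|d(z-z')^\top\|_F^2=\|d\|^2\|z-z'\|^2\le p\,\|dz^\top\|_F^2 .$$
Summing over layers gives Lemma 1, and hence Theorem 1, with $K_a=1$.

We next consider the `CONV-BN-ReLU` networks treated in [1]. The input gradient of a convolution depends only on its weights and its output gradient, and its weight gradient is linear in its stored input. The backward rules of `BN` and `ReLU` are not pruned. The derivation of Eqn. 2 therefore applies unchanged, also to mini-batches, and Theorem 1 holds under the same hypotheses. Parameters whose gradients are computed exactly, such as biases, may be included too, because they only enlarge the right side of Lemma 1.

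## 4 Comparison

Table 1 lists the ingredients of the two proofs. Both are elementary. Our square takes the place of the original Young inequality and also does the work of the second spectral estimate.

Table 1: Ingredients and hypotheses of the two proofs.

| | Jiang et al. [1] | This work |
|---|---|---|
| Error estimate $\lVert s-h\rVert^2\le pK_a\lVert s\rVert^2$ | used | used |
| Length estimate $\lVert h\rVert^2\le K_a\lVert s\rVert^2$ | used | not needed |
| Inner product $\langle g,h\rangle$ | split, then Young's inequality | one square |
| Hypothesis | $(p+\alpha\beta)K_a<1$ | $pK_a<1$ and $\alpha\beta<1$ |

**Could the triangle inequality remove the second estimate instead?** Lemma 1 gives $\|h\|^2\le(1+\sqrt{pK_a})^2\|s\|^2$. This factor exceeds $K_a$ when, for instance, $K_a=1$ and $p>0$. Substituting it into the original argument therefore does not recover Eqn. 6.

## 5 Conclusion

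We proved the convergence theorem of Back Razor from one relative error estimate and one square, and obtained a stronger statement along the way. The limitations are those of the original theorem. A finite $K_a$ requires $A_t$ to be injective, which is restrictive for convolutions. Transformers are not covered, since pruning inside attention changes the back-propagated vectors $d^{(i)}$.

## References

[1] Z. Jiang, X. Chen, X. Huang, X. Du, D. Zhou, Z. Wang. Back Razor: Memory-efficient transfer learning by self-sparsified backpropagation. NeurIPS, 2022.

[2] A. Ajalloeian, S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051.

[3] Y. Demidovich, G. Malinovsky, I. Sokolov, P. Richtárik. A guide through the zoo of biased SGD. arXiv:2305.16296.

[4] S. U. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.

[5] J. Chen, L. Zheng, Z. Yao, D. Wang, I. Stoica, M. W. Mahoney, J. E. Gonzalez. ActNN: Reducing training memory footprint via 2-bit activation compressed training. arXiv:2104.14129.

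[6] Y. Li, Y. Zhang, C. Fang. PRAC: Principal-random subspace for LLM activation compression and memory-efficient training. arXiv:2602.23111.

[7] A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan. On biased compression for distributed learning. JMLR 24, 2023.

[8] B. Hu, P. Seiler, L. Lessard. Analysis of approximate stochastic gradient using quadratic constraints and sequential semidefinite programs. arXiv:1711.00987.

[9] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.

[10] S. Ghadimi, G. Lan, H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. arXiv:1308.6594.

[11] Y. Xu, R. Jin, T. Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. arXiv:1902.07672.

[12] I. Goodfellow. Efficient per-example gradient computations. arXiv:1510.01799.

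# Appendix

## A Theory

### A.1 Assumptions

Eqn. 3 adds no hypothesis to [1]. Its two inequalities are items 1 and 3 in Appendix A.2 of that paper.

The injectivity they imply cannot be avoided by computing $K_a$ from the nonzero singular values alone. Take a $1\times1$ convolution with weight $w$ on the single input $(2,-2,1)$, sum its outputs, and use the squared loss $\mathcal L(w)=w^2/2$. At $w_0=1$, the matrix $A_0=(1,1,1)$ has just one nonzero singular value. Pruning with $p=1/3$ leaves $(2,-2,0)$, so $h_t=0$ and $g_t=1$ for all $t$. Yet with $\beta=1$, $\sigma=0$, $L^*=0$, $\alpha=1/2$ and $K_a$ read as $1$, Eqn. 6 would claim $1\le12/T$ for every $T$.

### A.2 Proof of Theorem 1

*Proof of Lemma 1.* In a block of $N$ entries, the $k$ smallest squares make up at most a fraction $k/N\le p$ of the sum of all squares. Summing over blocks gives $\|z_t-z'_t\|^2\le p\|z_t\|^2$. By Eqns. 2 and 3,
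$$\|s_t-h_t\|^2\le K_a\lambda_t\|z_t-z'_t\|^2\le pK_a\lambda_t\|z_t\|^2\le pK_a\|s_t\|^2.\qquad\square$$

*Proof of Theorem 1.* Let $c=1-\alpha\beta$, so that $0<\gamma\le c\le1$. By Assumption 1,
$$D_t:=\tfrac2\alpha\big(\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})\big)\ge2\langle g_t,h_t\rangle-\alpha\beta\|h_t\|^2 .$$
Inserting this and Lemma 1 into Eqn. 4 gives
$$0\le\|s_t-g_t-ch_t\|^2\le\|s_t-g_t\|^2+cD_t-\gamma\|s_t\|^2.\tag{7}$$

Assumptions 1 and 3 give $L^*\le\mathcal L(\theta_T-\alpha g_T)\le\mathcal L(\theta_T)-\frac\alpha2\|g_T\|^2$, so the telescoping sum $\sum_{t=0}^{T-1}D_t$ is at most $2\Delta/\alpha-\|g_T\|^2$. Summing Eqn. 7 and using $\gamma\le c$, we obtain along every run
$$\gamma\Big(\|g_T\|^2+\sum_{t=0}^{T-1}\|s_t\|^2\Big)\le\frac{2c\Delta}{\alpha}+\sum_{t=0}^{T-1}\|s_t-g_t\|^2.\tag{8}$$

By Assumption 2, $v_t:=\mathbb E\|s_t-g_t\|^2\le\sigma^2$ and $\mathbb E\|s_t\|^2=\mathbb E\|g_t\|^2+v_t$. Taking expectations in Eqn. 8 yields
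$$\gamma\sum_{t=0}^{T}\mathbb E\|g_t\|^2\le\frac{2c\Delta}{\alpha}+(1-\gamma)\sum_{t=0}^{T-1}v_t\le\frac{2c\Delta}{\alpha}+(1-\gamma)T\sigma^2 .$$
Dividing by $\gamma T$ proves Eqn. 5.

Finally, suppose $q:=(p+\alpha\beta)K_a<1$. Since $K_a\ge1$, we have $\alpha\beta<1$, $pK_a<1$, and
$$1-pK_a\ \ge\ \gamma\ \ge\ 1-pK_a-\alpha\beta\ \ge\ 1-q .$$
Hence $\frac1{1-pK_a}\le\frac1{1-q}$ and $\frac{1-\gamma}{\gamma}\le\frac q{1-q}$, so Eqn. 5 implies Eqn. 6. $\square$
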